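\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\begin{document}
\pagestyle{headings}
\mainmatter

\title{An Exponential Lower Bound for the PlanarCC Cutting Plane Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Exponential Lower Bound for PlanarCC}
\institute{}
\maketitle

\begin{abstract}
The PlanarCC algorithm of Yarkony, Ihler and Fowlkes bounds the energy of a
planar correlation clustering by repeatedly solving a linear program, finding a
minimum cut, and adding one constraint for each component of that cut. On images
it needs about ten rounds. We construct planar graphs with $n$ vertices, bounded
treewidth and integer weights of size $O(n^4)$ on which, in exact arithmetic, it
needs $2^{\Omega(n)}$ rounds. This holds for every way of breaking ties among
optimal solutions and among minimum cuts, and it is best possible up to the
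constant in the exponent. With weights $\pm1$ we obtain $2^{\Omega(n^{1/5})}$
rounds.
\end{abstract}

\section{Introduction}

We study the worst-case running time of a method for correlation clustering in
planar graphs. The input is a graph with positive and negative edge weights, and
one seeks a partition of the vertices that minimizes the weight of the edges
between parts. Planar instances arise from the superpixels of an image. They are
NP-hard~\cite{Bachrach,Voice}, although the disagreement form of the objective
has an approximation scheme~\cite{KMZ}.

Yarkony, Ihler and Fowlkes~\cite{YIF} introduced a linear programming (LP) bound
for this problem with one constraint for each cut of the graph. Their algorithm,
PlanarCC, finds the most violated constraint by perfect matching, splits it into
the cuts around its components, adds these as a batch, and solves the LP again.
They report that five to ten batches usually suffice. The scheme was later
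extended to hierarchical segmentation~\cite{YF} and to semi-planar
graphs~\cite{Y15}. The LP itself can be solved in polynomial time, through the
compact formulation noted in~\cite{YIF} or by the ellipsoid method~\cite{GLS}. It
is therefore natural to hope that the observed speed of PlanarCC can be turned
into a guarantee, at least for small weights or simple graphs. We know of no
earlier nontrivial upper or lower bound on its number of rounds.

PlanarCC is a relative of Kelley's cutting plane method~\cite{Kelley}. Dadush et
al.~\cite{DHHW} discuss the lack of convergence guarantees for such loops. The
textbook exponential example for Kelley's method~\cite[Sect.~3.3]{Nesterov} uses
a non-polyhedral function and an unfavorable choice among optimal solutions.
Closest to our work, Zhang and Sandholm~\cite{ZS} make the related double oracle
algorithm count in binary. Those of their bounds that do not rely on adversarial
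ties use either partially observable games or games whose equilibria have
exponential support. These examples do not apply to PlanarCC. Its objective has
equal coefficients, its constraints are cuts of one planar graph, and it chooses
all of them itself, starting from none and adding many at a time.

In this paper, we show that no polynomial guarantee is possible. We give planar
graphs of bounded treewidth, with polynomially bounded integer weights, on which
\emph{every} exact run of the batched algorithm takes $2^{\Omega(n)}$ rounds. On
these graphs even the clustering problem itself is solvable in linear time by
dynamic programming. The tolerance on violated cuts used in~\cite{YIF} does not
shorten the run, and a superpolynomial bound persists for weights $\pm1$.

The construction is in the tradition of Klee and Minty~\cite{KM}. It consists of
a binary counter, a planar system of cuts that produces exponentially decreasing
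objective coefficients from small data, and a gadget that occupies the algorithm
until it has discovered that system. Pairing a counter with a delaying gadget is
an idea familiar from Friedmann's lower bound for strategy
improvement~\cite{Friedmann}. The gadgets here are different.

\section{Bound Optimization by Cutting Planes}

Let $G=(V,E)$ be a planar graph with weights $\theta_e$. A \emph{cut} is the set
$\delta(S)$ of edges with exactly one end in some $S\subseteq V$. We write
$\lambda(X)=\sum_{e\in X}\lambda_e$. For a collection $\mathcal P$ of cuts,
consider
\begin{equation}\label{LP}
\max_\lambda \sum_e(\theta_e-\lambda_e)\quad\text{s.t.}\quad
\theta_e\le\lambda_e\le\max\{0,\theta_e\},\quad
\lambda(X)\ge0\ \ \forall X\in\mathcal P .
\end{equation}
When $\mathcal P$ contains all cuts, the optimum $LB^\star$ is the bound
of~\cite{YIF}. The \emph{basic cuts} of a cut $X$ are the cuts $\delta(C)$, where
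$C$ ranges over the connected components of $(V,E\setminus X)$.

Figure~\ref{fig:alg} shows the algorithm as implemented in~\cite[Sect.~5]{YIF}.
A \emph{run} is an execution in exact arithmetic, with arbitrary choices of
optimal solutions and minimum cuts. A \emph{round} is an iteration that adds a
batch. The pseudocode in~\cite{YIF} shows a simplification that adds only $X$
itself, which we call the \emph{unsplit} variant.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{PlanarCC}
\begin{algorithmic}
\State $\mathcal P\gets\emptyset$
\Loop
\State $\lambda\gets$ any optimal solution of (\ref{LP})
\State $X\gets$ any cut minimizing $\lambda(X)$
\State \textbf{if} $\lambda(X)\ge0$ \textbf{then} stop
\State add all basic cuts of $X$ to $\mathcal P$
\EndLoop
\end{algorithmic}
\end{minipage}}
\caption{The cutting plane loop with batches of basic cuts.}\label{fig:alg}
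\end{figure}

The weights of the basic cuts of $X$ sum to $2\lambda(X)$, so every round adds a
violated, and hence new, cut. A run on $n$ vertices thus has at most $2^{n-1}$
rounds. Our main result shows that the worst case is $2^{\Theta(n)}$.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a simple planar graph with $n=37k+24$ vertices,
treewidth bounded by an absolute constant, and integer weights of absolute value
$O(n^4)$, on which every run of the algorithm in Figure~\ref{fig:alg} has exactly
$2^k+12k+8$ rounds.
\end{theorem}

The difficulty lies in the word ``every''. If we may choose the optimal solutions
ourselves, a long run is easy to obtain, even without splitting.

\begin{proposition}\label{prop:ties}
For every $k\ge2$ there is a planar graph with $O(k)$ vertices on which some run
of the unsplit variant has more than $2^k$ rounds, and another has one round.
\end{proposition}
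\begin{proof}
Take vertices $r,h,m_1,\dots,m_k$ and an edge $rh$ of weight $k-1$. Join each of
the pairs $rm_j$ and $m_jh$ by an edge of weight $-2$ and by a path of two edges
of weight $1$. The least costs of separating these pairs are
$a_j=1+\lambda_{rm_j}$ and $b_j=1+\lambda_{m_jh}$, which range over $[-1,1]$.
The first round adds $\sum_j(a_j+b_j)\ge0$. Now $a=b=0$ is optimal and ends the
run. But each of the $2^k$ points with $(a_j,b_j)=\pm(1,-1)$ for all $j$ is also
optimal. A minimum cut at such a point separates $r$ from $h$ and has weight
$-1$, and it has positive weight at all the other such points. So they can all be
visited. \qed
\end{proof}

\section{Counting with Linear Inequalities}

We first describe the counter without reference to a graph. Put
\[
L_j=4k+2j,\qquad \omega_j=4^{-j-1}.
\]
For $1\le j\le k$, a string $p\in\{0,1\}^{j-1}$ and $x\in\mathbb R^k$, define
\[
\phi_p(x)=2x_j-3\sum_{i<j:\,p_i=1}(L_i-x_i)-3\sum_{i<j:\,p_i=0}x_i .
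\]
We identify $s\in\{0,1\}^k$ with the integer whose binary digits are
$s_1,\dots,s_k$, most significant first. Let $\langle p\rangle$ be the $k$-digit
number $p10\cdots0$. The map $p\mapsto\langle p\rangle$ is a bijection onto
$\{1,\dots,2^k-1\}$. Write $x^s=(s_1L_1,\dots,s_kL_k)$ and
$\omega\cdot x=\sum_{j=1}^k\omega_jx_j$.

The next proposition says that once the inequalities $\phi_p\le0$ with
$\langle p\rangle>s$ are known, the best point is $x^s$, and the most violated
inequality there has number $s$. We allow an error $\Gamma$, which will be paid
for in the objective.

\begin{proposition}\label{prop:counter}
Let $s\in\{0,1\}^k$.
\begin{enumerate}
\item[(a)] If $\langle p\rangle>s$ then $\phi_p(x^s)\le0$. If $s\ne0$, then
$\phi_p(x^s)$ is maximized only by the $p$ with $\langle p\rangle=s$, and the
maximum is at least $2L_1$.
\item[(b)] Suppose that $\Gamma\ge0$, that $x_j\le L_j$ for all $j$, and that
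$\phi_p(x)\le\Gamma$ whenever $\langle p\rangle>s$. Then
$\omega\cdot x-\Gamma/12\le\omega\cdot x^s$, with equality only if $\Gamma=0$ and
$x=x^s$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For $p$ of length $j-1$ we have
$\phi_p(x^s)=2s_jL_j-3\sum_{i<j:\,p_i\ne s_i}L_i$. Since $2L_k<3L_1$, this is
positive exactly when $p1$ is a prefix of $s$. In that case
$\langle p\rangle\le s$ and the value is $2L_j$. It is largest when $j$ is the
position of the last $1$ in $s$.

(b) Let $\eta_j=|x_j-x^s_j|$, $\Gamma_0=\Gamma$ and
$\Gamma_j=\Gamma_{j-1}+3\eta_j$. We claim that
\[
x_j-x^s_j\le\Gamma_{j-1}-\eta_j .
\]
This is clear if $x_j\le x^s_j$. Otherwise $s_j=0$ and $x_j=\eta_j$. The string
$p=s_1\cdots s_{j-1}$ then has $\langle p\rangle>s$, and $\phi_p(x)\le\Gamma$
gives $2\eta_j\le\Gamma_{j-1}$, which is the claim. As $\omega_{j-1}=4\omega_j$,
\[
\omega\cdot(x-x^s)\le\sum_{j=1}^k\omega_j(\Gamma_{j-1}-\eta_j)
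=\frac13\sum_{j=1}^k(\omega_{j-1}\Gamma_{j-1}-\omega_j\Gamma_j)
=\frac{\Gamma}{12}-\frac{\omega_k\Gamma_k}{3}.
\]
Finally, $\Gamma_k\ge0$, with equality only if $\Gamma$ and all $\eta_j$
vanish. \qed
\end{proof}

\section{Embedding the Counter in a Planar Graph}

\subsection{The Graph}

Set
\[
T=6k+4,\qquad Z=76k^2,\qquad B=2TZ,\qquad M=(37k+25)B .
\]
The graph has a hub $h$, a vertex $m_0$, and the following parts.
\begin{itemize}
\item \emph{Level} $j$, for $1\le j\le k$, has vertices
$r_j,m_j,a_j,b_j,c_j,d_j$. It stores $x_j$.
\item \emph{Link} $j$, for $0\le j\le k$, has vertices
$u_j,v_j,w_j,u'_j,v'_j,w'_j,q_j$. It divides an objective coefficient by four.
\item The \emph{delay gadget} has vertices $z_0,\dots,z_{2T}$ and
$\ell_1,\dots,\ell_{2T-1}$, where $z_T=h$.
\end{itemize}
This makes $37k+24$ vertices. We also write $r_{k+1}=m_{-1}=h$. The edges are
listed in Table~\ref{tab:edges}. The path $r_1r_2\cdots r_{k+1}$ is the
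\emph{spine}, and the edges $r_1z_0$ and $r_1z_{2T}$ are the \emph{gates}.
Appendix~A checks planarity and treewidth. The only parallel edges are the
positive edges $r_{k+1}m_k$ and $m_kh$. We keep them distinct in the analysis.
Merging them and adding their weights gives a simple graph with the same runs.

\begin{table}[t]
\centering
\caption{The edges of the graph. In the last part, $i$ takes all values for which
the vertices exist.}\label{tab:edges}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|l|l}
 & positive edges & negative edges\\ \hline
level $j$ & $r_jr_{j+1},\ r_{j+1}m_j,$ & $m_ja_j,\ a_jb_j,\ b_jc_j,$\\
 & $r_ja_j,\ r_jb_j,\ m_jc_j,\ m_jd_j$ & $c_jd_j,\ d_jr_{j+1}$\\ \hline
link $j$ & $hu_j,\ u_jv_j,\ u_jw_j,$ & $m_{j-1}v_j,\ v_jw_j,\ w_jh,$\\
 & $hu'_j,\ u'_jv'_j,\ u'_jw'_j,$ & $u_jv'_j,\ v'_jw'_j,\ w'_jh,$\\
 & $hq_j,\ m_jh$ & $u'_jq_j,\ q_jm_j$\\ \hline
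delay & $z_{i-1}z_i,\ \ell_iz_i$ & $\ell_iz_{i-1},\ \ell_iz_{i+1},$\\
 & & $z_0z_{2T},\ r_1z_0,\ r_1z_{2T}$
\end{tabular}
\end{table}

Each negative edge $f$ gets a \emph{route} $P_f$, a path of positive edges between
its ends. For an edge of a level, it is the unique such path that avoids all
edges $m_jh$ with $j\ge1$. For any other negative edge, it is the unique such path
that avoids all edges $r_{j+1}m_j$. Every positive edge lies on at least one and
at most four routes.

Each of the $37k+25$ negative edges also gets a \emph{cap}:
\[
\kappa_f=\begin{cases}
0&\text{if $f$ is a gate},\\
L_j&\text{if } f=d_jr_{j+1},\\
Z&\text{if } f=z_0z_{2T},\\
B&\text{if } f=a_jb_j \text{ or } f=\ell_iz_{i\pm1},\\
25k&\text{otherwise}.
\end{cases}
\]
Each positive edge gets an integer \emph{offset} $o_e$, which is zero except that,
for $1\le j\le k$,
\[
o_{r_{j+1}m_j}=\tfrac32L_j,\qquad o_{m_jh}=-\tfrac32L_j,\qquad
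o_{r_jr_{j+1}}=\tfrac32\textstyle\sum_{1\le i<j}L_i .
\]
The weights of positive edges $e$ and negative edges $f$ are
\[
\theta_e=M\,|\{f:e\in P_f\}|+o_e,\qquad \theta_f=-(M+\kappa_f).
\]
They are integers of size $O(k^4)$ and have the stated signs.

In (\ref{LP}) only negative edges carry variables. Substituting
$\lambda_f=-(M+t_f)$, the bounds become $-M\le t_f\le\kappa_f$, and the objective
becomes $\sum_ft_f$ minus the constant $\sum_f\kappa_f$. We also write $t(f)$ for
$t_f$. The \emph{violation} of a cut $X$ is $-\lambda(X)$, and $g(S)$ denotes the
violation of $\delta(S)$. We omit braces around singletons.

\subsection{Cuts of Negative Weight}

The large constant $M$ ensures that only a few kinds of cuts matter. A
\emph{piece} is the cut $\delta(S)$ of one of the following sets $S$.
\begin{itemize}
\item The \emph{local sets} are the singletons
$a_j,b_j,c_j,d_j,v_j,w_j,v'_j,w'_j,q_j$, the sets $U_j=\{u_j,v_j,w_j\}$ and
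$U'_j=\{u'_j,v'_j,w'_j\}$, and the sets $A_0=\{m_0\}$ and $A_j=\{m_j,c_j,d_j\}$
for $j\ge1$. There are $12k+8=2T$ of them.
\item The \emph{legs} are the singletons $\ell_i$.
\item The \emph{arm} $F_i$, for $1\le i\le2T$, consists of the vertices separated
from $h$ when $z_{i-1}z_i$ is deleted from the graph of positive edges.
\item The \emph{prefix set} of $p\in\{0,1\}^{j-1}$, for $1\le j\le k$, is
\[
W_p=\bigcup_{1\le i\le j}\{r_i,a_i,b_i\}\ \cup\bigcup_{1\le i<j:\,p_i=0}A_i .
\]
\end{itemize}
The prefix piece $\delta(W_p)$ consists of both gates, the edges
$r_jr_{j+1},m_ja_j,b_jc_j$, and for each $1\le i<j$ the edges
\[
r_{i+1}m_i,\ m_ia_i,\ b_ic_i,\ d_ir_{i+1}\ \text{ if }p_i=1,\qquad
m_ih,\ q_im_i,\ m_iv_{i+1}\ \text{ if }p_i=0 .
\]
Each arm piece contains $z_0z_{2T}$ and one gate. Hence any two pieces that are
arm or prefix pieces share an edge. Leg pieces meet no other pieces except arm
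pieces, and local pieces do not meet arm pieces. A union of pairwise disjoint
pieces is a cut, since cuts are closed under symmetric difference, and its
violation is the sum of theirs.

Call a cut \emph{straight} if it contains at most one edge of each route. Every
piece is straight, as one sees from its positive edges. For any cut $X$,
\begin{equation}\label{eq:weight}
\lambda(X)=M\sum_f\bigl(|X\cap P_f|-[f\in X]\bigr)+\sum_{e\in X}o_e-\sum_{f\in X}t_f .
\end{equation}
Since $P_f$ and $f$ form a cycle, $f\in X$ exactly when $|X\cap P_f|$ is odd. So
the term of $f$ in the first sum is $0$ if $|X\cap P_f|\le1$, and is at least $2$
otherwise. In particular, a straight cut has violation
$\sum_{f\in X}t_f-\sum_{e\in X}o_e$.

\begin{proposition}\label{prop:cuts}
Let $t$ satisfy its bounds, and let $X$ be a cut with $\lambda(X)<0$.
\begin{enumerate}
\item[(a)] $X$ is a disjoint union of pieces, at most one of which is an arm or
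prefix piece.
\item[(b)] Each basic cut of $X$ is a union of some of these pieces, and each of
these pieces occurs in some basic cut.
\item[(c)] A local or leg piece of $X$ is itself a basic cut. An arm piece
$\delta(F_i)$ of $X$ occurs in a basic cut whose other pieces belong to legs
inside $F_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
The caps are nonnegative and sum to at most $M$. The negative offsets sum to at
least $-9k^2$. By (\ref{eq:weight}), a cut that is not straight has weight at least
$2M-9k^2-M>0$. Thus $X$ is straight. We prove (a) for all straight cuts.

Call $r_jr_{j+1}$, $r_{j+1}m_j$ and $m_jh$, for $1\le j\le k$, the \emph{core
edges}. The other positive edges form trees hanging from $h$ and from the
vertices $r_j,m_j$ with $j\ge1$. Each of them is the only positive edge of one
piece. Take these pieces for all non-core positive edges of $X$. Their symmetric
difference with $X$ is a cut $\delta(S)$, with $h\notin S$, whose positive edges
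are the core edges of $X$. Each hanging tree lies on the same side of $S$ as its
root.

The route of a gate contains the whole spine. So $S$ meets the spine in
$\{r_1,\dots,r_j\}$ for some $0\le j\le k$. If $j=0$, then $S$ is a union of sets
$A_i$. If $j\ge1$, then $m_j\notin S$, because $r_jr_{j+1}$ and $r_{j+1}m_j$ both
lie on the route of $m_ja_j$. In that case $S$ is the union of a set $W_p$, with
$p$ of length $j-1$, and some sets $A_i$ with $i>j$.

We have written $X$ as a symmetric difference of pieces whose positive edges are
disjoint. If a negative edge belonged to two of them, its route would contain a
positive edge of each, and $X$ would not be straight. So the pieces are disjoint,
which proves (a).

A basic cut $Y$ is a subset of $X$. It is therefore straight and has such a
decomposition. A piece of $Y$ given by a non-core edge is a piece of $X$. If $Y$
has the piece $\delta(A_i)$ with $i\ge1$, then $X$ contains both core edges at
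$m_i$, so $X$ has that piece too. If $Y$ has a prefix piece with spine edge
$r_jr_{j+1}$, then so does $X$. The two pieces agree, because $X$ contains just one
core edge at each $m_i$ with $1\le i<j$. Every edge of $X$ lies in a basic cut, so
(b) follows.

For (c), observe that nested local sets have intersecting pieces. The sets
$c_j,d_j\subset A_j$ share $b_jc_j$ and $d_jr_{j+1}$, respectively, with
$\delta(A_j)$. The sets $v_j,w_j\subset U_j$ share $m_{j-1}v_j$ and $w_jh$ with
$\delta(U_j)$, and $v'_j,w'_j\subset U'_j$ share $u_jv'_j$ and $w'_jh$ with
$\delta(U'_j)$. So if $\delta(S)$ is a local or leg piece of $X$, no positive edge
inside $S$ belongs to $X$, and $S$ is a component of $(V,E\setminus X)$. If
$\delta(F_i)$ is a piece of $X$, the only positive edges of $X$ inside $F_i$ lead
to legs. Removing those legs from $F_i$ leaves a component. \qed
\end{proof}

\subsection{Recovering the Counter}

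Split $t$ into its \emph{main part}, on the edges of levels and links, and its
\emph{delay part}. Let $\Phi$ and $\Psi$ be the sums of the entries of these two
parts, so that the LP maximizes $\Phi+\Psi$. Put
\begin{align*}
x_j&=t(d_jr_{j+1}), & H_j&=t(m_ja_j)+t(b_jc_j)+x_j,\\
y_j&=t(m_{j-1}v_j), & K_j&=t(q_jm_j)+y_{j+1},
\end{align*}
with $x_0=H_0=y_{k+1}=0$. The offsets in each local piece sum to zero, so
\begin{align*}
g(a_j)&=t(m_ja_j)+t(a_jb_j), & g(v_j)&=y_j+t(v_jw_j),\\
g(b_j)&=t(a_jb_j)+t(b_jc_j), & g(w_j)&=t(v_jw_j)+t(w_jh),\\
g(c_j)&=t(b_jc_j)+t(c_jd_j), & g(U_j)&=y_j+t(w_jh)+t(u_jv'_j),\\
g(d_j)&=t(c_jd_j)+x_j, & g(v'_j)&=t(u_jv'_j)+t(v'_jw'_j),\\
g(A_j)&=H_j+K_j, & g(w'_j)&=t(v'_jw'_j)+t(w'_jh),\\
g(q_j)&=t(u'_jq_j)+t(q_jm_j), & g(U'_j)&=t(u_jv'_j)+t(w'_jh)+t(u'_jq_j).
\end{align*}

\begin{proposition}\label{prop:algebra}
The following statements hold.
\begin{enumerate}
\item[(a)] The numbers $x_1,\dots,x_k$ and $g(S)$, for $S$ local, are linear
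coordinates on the main part. If $x=x^s$ and all local $g(S)$ vanish, then all
entries of the main part other than the $x_j$ lie strictly within their bounds.
\item[(b)] $\Phi=\omega\cdot x+\sum_{S\ \mathrm{local}}\alpha_S\,g(S)$, with
constants $\alpha_S\ge1/4$.
\item[(c)] Let $\gamma$ be the sum of $t$ over the two gates, and let
$N=\sum_{S\ \mathrm{local}}|g(S)|$. Then $|g(W_p)-\gamma-\phi_p(x)|\le2N$.
\item[(d)] If $t$ satisfies its bounds, then $g(W_p)<Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose that all local $g(S)$ vanish. In the order of Table~\ref{tab:edges},
the entries of level $j$ and of link $j$ are then
\[
x_j\,(1,-1,1,-1,1)\qquad\text{and}\qquad y_j\,(1,-1,1,-2,2,-2,4,-4).
\]
The equation $g(A_j)=0$ reads $y_j=(3x_j+y_{j+1})/4$. So $x$ determines the main
part. There are $13k+8$ entries and equally many proposed coordinates, which
proves the first statement. If $x=x^s$, then $0\le y_j\le L_k=6k$, and all entries
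have absolute value at most $24k$.

(b) Let $\sigma_j=(1-\omega_j)/3$. Then $\sigma_{-1}=0$ and
$4\sigma_j=1+\sigma_{j-1}$, and $1/4\le\sigma_j<1/3$ for $j\ge0$. Take
\[
\begin{array}{c|c|c|c|c}
S&\ A_j,b_j,U'_j,v'_j\ &\ a_j,w'_j,q_j\ &\ c_j,U_j,v_j\ &\ d_j,w_j\\ \hline
\alpha_S\ &\sigma_j&1-\sigma_j&1-2\sigma_j&2\sigma_j
\end{array}
\]
In $\sum_S\alpha_Sg(S)$, the coefficient of $x_j$ is $3\sigma_j=1-\omega_j$, and
that of $y_j$ is $\sigma_{j-1}+2(1-2\sigma_j)=1$. The entries $t(b_jc_j)$ and
$t(u_jv'_j)$ have coefficient $2\sigma_j+(1-2\sigma_j)=1$. Each remaining entry
occurs in exactly two local pieces, whose multipliers sum to $1$.

(c) Let $p$ have length $j-1$. The offsets in $\delta(W_p)$ sum to
$3\sum_{i:\,p_i=1}L_i$, so
\begin{equation}\label{eq:prefix}
g(W_p)=\gamma+t(m_ja_j)+t(b_jc_j)+\sum_{i:\,p_i=1}(H_i-3L_i)+\sum_{i:\,p_i=0}K_i .
\end{equation}
With $\varepsilon_i=g(a_i)-g(b_i)+2g(c_i)-2g(d_i)$ we have
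\[
t(m_ia_i)+t(b_ic_i)=2x_i+\varepsilon_i,\quad H_i=3x_i+\varepsilon_i,\quad
K_i=-3x_i-\varepsilon_i+g(A_i).
\]
Hence $g(W_p)-\gamma-\phi_p(x)$ is a combination of the local $g(S)$ with
coefficients of absolute value at most $2$.

(d) In (\ref{eq:prefix}), $\gamma\le0$, and at most $3k$ other entries of $t$
occur. Each is at most $25k$, and $75k^2<Z$. \qed
\end{proof}

For the delay part, let $\zeta=t(z_0z_{2T})$ and $\Lambda=\sum_ig(\ell_i)$. The
negative edges of $\delta(F_i)$ are $z_0z_{2T}$, one gate, and those of
$\ell_{i-1}z_i$ and $\ell_iz_{i-1}$ that exist. Each gate lies in $T$ arm pieces.
Therefore
\begin{equation}\label{eq:delay}
\Psi=\zeta+\gamma+\Lambda,\qquad \sum_{i=1}^{2T}g(F_i)=2T\zeta+T\gamma+\Lambda .
\end{equation}

\section{Analysis of an Arbitrary Run}

\subsection{The Delay}

Proposition~\ref{prop:algebra} turns the LP into the counter only after all local
constraints are present. A few prefix pieces found earlier could skip most of the
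count. The arms prevent this. They overlap every prefix piece, one of them is more
violated than any prefix piece, and only one can be added in each round.

Call a piece \emph{seen} if it belongs to the minimum cut of an earlier round. By
Proposition~\ref{prop:cuts}, every member of $\mathcal P$ is a disjoint union of
seen pieces, and every seen local or leg piece is itself in $\mathcal P$.

\begin{proposition}\label{prop:delay}
Every run has at least $2T+1$ rounds. After round $2T+1$, all local, leg and arm
pieces have been seen, and no prefix piece has.
\end{proposition}
\begin{proof}
In round $1$ we have $t=\kappa$, and each leg piece has violation $2B$. Let $X$ be
a minimum cut, that is, a cut of maximum violation.

Suppose that $X$ has a prefix piece, with spine edge $r_jr_{j+1}$. Every piece that
meets $\delta(a_j)$ contains $m_ja_j$ or $b_jc_j$, so no other piece of $X$ meets
$\delta(a_j)$. Replacing the prefix piece by $\delta(a_j)$ increases the
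violation, since $g(a_j)>B>Z$. This is a contradiction.

Suppose that $X$ has an arm piece. It meets $\nu\in\{1,2\}$ leg pieces and has
violation $Z+\nu B<2\nu B$. Replacing it by those leg pieces increases the
violation, again a contradiction. As $X$ has no arm piece, maximality forces it to
contain every leg piece.

Now consider a later iteration in which all leg pieces have been seen, no prefix
piece has, and some arm piece $\delta(F_{i^*})$ has not. We show that the minimum
cut contains exactly one new arm piece and no prefix piece, and that it contains a
new local piece if any remain. There are $2T$ arms and $2T$ local sets, so this
proves the proposition.

Define a delay part $\hat t$ by giving the gates the value $0$ and setting
\[
\zeta=Z,\qquad
\hat t(\ell_iz_{i+1})=-\hat t(\ell_iz_{i-1})=
\begin{cases} iZ& i<i^*,\\ (i-2T)Z& i\ge i^*.\end{cases}
\]
It satisfies the bounds and has $\Psi=Z$. All leg pieces, and all arm pieces
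except $\delta(F_{i^*})$, have violation zero. So $\hat t$ gives a feasible point
when combined with any main part that satisfies its bounds and the seen local
constraints.

Let $t$ be the optimal solution chosen by the run. Replacing its delay part by
$\hat t$ shows that $\Psi\ge Z$ at $t$. Since $\zeta\le Z$, $\gamma\le0$ and
$g(\ell_i)\le0$, equation (\ref{eq:delay}) forces
\[
\zeta=Z,\qquad\gamma=0,\qquad g(\ell_i)=0\ \text{ for all }i,\qquad
\max_ig(F_i)\ge Z .
\]
The non-local pieces of a minimum cut $X$ thus have total violation at least $Z$,
since otherwise we could replace them by one arm piece. Leg pieces contribute
zero, and a prefix piece would contribute less than $Z$. So $X$ has an arm piece
of violation at least $Z$, and no prefix piece. Seen arm pieces are not violated,
by Proposition~\ref{prop:cuts}(c) and because all $g(\ell_i)=0$. Hence this arm
piece is new.

Suppose that a local piece $\delta(S)$ has not been seen. Consider the main part
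with $x_j=L_j$ for all $j$, with $g(S)=\epsilon$, and with all other local
violations zero. For small $\epsilon>0$ it satisfies its bounds, by
Proposition~\ref{prop:algebra}(a), so it is feasible together with $\hat t$. By
Proposition~\ref{prop:algebra}(b) and optimality, $\Phi>\sum_j\omega_jL_j$ at $t$.
The same identity then shows that $t$ violates some local piece. The local pieces
of $X$ have positive total violation, since otherwise we could replace them by
that one. So $X$ contains a violated local piece, which must be new. \qed
\end{proof}

\subsection{The Countdown}

Say that $\mathcal P$ is \emph{in state} $s\in\{0,1\}^k$ if the following hold.
\begin{enumerate}
\item[(i)] Each member of $\mathcal P$ is a disjoint union of pieces.
\item[(ii)] $\mathcal P$ contains every local and leg piece. For each arm, it
contains a cut made of that arm's piece and the pieces of some legs inside the
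arm.
\item[(iii)] The prefix pieces occurring in members of $\mathcal P$ are exactly
the $\delta(W_p)$ with $\langle p\rangle>s$.
\end{enumerate}
Let $t^s$ be the point with $x=x^s$, all local violations zero, and delay part
zero. At $t^s$ all local, leg and arm pieces have violation zero, and
$g(W_p)=\phi_p(x^s)$.

\begin{proposition}\label{prop:step}
If $\mathcal P$ is in state $s$, then $t^s$ is the unique optimal solution of
(\ref{LP}). If $s=0$, the algorithm stops. Otherwise the minimum cut has weight at
most $-2L_1$, and after this round $\mathcal P$ is in state $s-1$.
\end{proposition}
\begin{proof}
The point $t^s$ is feasible by Propositions~\ref{prop:counter}(a)
and~\ref{prop:algebra}(a), and it has $\Phi+\Psi=\omega\cdot x^s$.

Let $t$ be any feasible point. By (ii), all local and leg violations are
nonpositive. Each leg lies inside at most $T$ arms, so (ii) also gives
$\sum_ig(F_i)\le T|\Lambda|$. From (\ref{eq:delay}),
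\begin{equation}\label{eq:psi}
\Psi=\frac1{2T}\sum_ig(F_i)+\Bigl(1-\frac1{2T}\Bigr)\Lambda+\frac\gamma2
\le-\frac{|\Lambda|+|\gamma|}4 .
\end{equation}
Put $\Gamma=3(N+|\Lambda|+|\gamma|)$. With Proposition~\ref{prop:algebra}(b) we
get
\[
\Phi+\Psi\le\omega\cdot x-\Gamma/12 .
\]
If $\langle p\rangle>s$, some member of $\mathcal P$ consists of $\delta(W_p)$
together with local and leg pieces. So $g(W_p)\le N+|\Lambda|$, and
Proposition~\ref{prop:algebra}(c) gives
$\phi_p(x)\le3N+|\Lambda|+|\gamma|\le\Gamma$. By
Proposition~\ref{prop:counter}(b), $\Phi+\Psi\le\omega\cdot x^s$. Thus $t^s$ is
optimal.

If $t$ is also optimal, then $\Gamma=0$ and $x=x^s$, so its main part is that of
$t^s$. Both gate entries and all leg violations vanish, and $\Psi=0$. By (ii) each
$g(F_i)\le0$, so (\ref{eq:psi}) makes them all zero. Also $\zeta=0$, by
(\ref{eq:delay}). The equations $g(F_1)=g(\ell_1)=g(F_2)=\dots=0$, taken in this
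order, show that the remaining entries of the delay part vanish. Hence $t=t^s$.

At $t^s$ only prefix pieces can have nonzero violation. If $s=0$, none is
violated, so by Proposition~\ref{prop:cuts}(a) no cut is. If $s\ne0$,
Propositions~\ref{prop:counter}(a) and~\ref{prop:cuts}(a) show that every minimum
cut has violation at least $2L_1$, and that its one prefix piece is the
$\delta(W_p)$ with $\langle p\rangle=s$. By Proposition~\ref{prop:cuts}(b), adding
its basic cuts puts $\mathcal P$ in state $s-1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:cuts} and~\ref{prop:delay}, $\mathcal P$ is in state
$2^k-1$ after $2T+1=12k+9$ rounds. By Proposition~\ref{prop:step}, exactly $2^k-1$
further rounds follow. \qed
\end{proof}

\subsection{Early Stopping and Small Weights}

The implementation in~\cite{YIF} stops when the minimum cut has weight above
$-10^{-6}$. Yarkony and Fowlkes~\cite{YF} also monitor an \emph{anytime bound},
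the current LP value plus $3/2$ times the weight of the minimum cut. Neither
signals convergence early on our instances.

\begin{corollary}
On the graph of Theorem~\ref{thm:main}, the minimum cut has weight below $-8k$ in
every round. In each of the last $2^k-1$ rounds, the anytime bound is below
$LB^\star-11k$. In the first $2^{k-1}$ of those rounds, the LP value exceeds
$LB^\star+k/4$. Both errors are an $\Omega(n^{-3})$ fraction of $|LB^\star|$.
\end{corollary}
\begin{proof}
The violation is at least $Z$ in the first $2T+1$ rounds, and at least $2L_1>8k$
afterwards. We have $LB^\star=-\sum_f\kappa_f$, so $|LB^\star|=O(k^4)$. In state
$s$ the LP value is $LB^\star+\omega\cdot x^s$. Here $\omega\cdot x^s<L_k/12=k/2$,
while $3L_1>12k$. If $s_1=1$, then $\omega\cdot x^s\ge L_1/16>k/4$. \qed
\end{proof}

Since the weights are polynomially bounded, they can be replaced by bundles of
unit edges. Appendix~B shows that this preserves the runs, which gives the
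following.

\begin{corollary}\label{cor:unit}
For infinitely many $n$ there is a simple planar graph with $n$ vertices, bounded
treewidth and weights $\pm1$ on which every run of the algorithm in
Figure~\ref{fig:alg} has $2^{\Omega(n^{1/5})}$ rounds.
\end{corollary}

\section{Conclusion}

The batched PlanarCC loop takes $2^{\Theta(n)}$ rounds in the worst case, in exact
arithmetic, and no rule for choosing among optimal solutions or minimum cuts
changes this. Its speed on images therefore cannot be explained by planarity,
small treewidth and small weights alone. A polynomial guarantee needs further
assumptions on the input or a change to the loop.

For the unsplit variant our results are weaker. From an empty start,
Proposition~\ref{prop:ties} gives one exponential run. If it starts from the $O(n)$
local, leg and arm pieces of our graph, the proof of Proposition~\ref{prop:step}
applies unchanged and every run has $2^k-1$ rounds. We have not shown that all of
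its runs from an empty start can be long. We also leave open whether the exponent
$1/5$ for unit weights can be raised to $1$.

\begin{thebibliography}{99}
\bibitem{Bachrach} Bachrach, Y., Kohli, P., Kolmogorov, V., Zadimoghaddam, M.:
Optimal coalition structures in graph games. arXiv:1108.5248 (2011)
\bibitem{Voice} Voice, T., Polukarov, M., Jennings, N.R.: Coalition structure
generation over graphs. J. Artificial Intelligence Research 45 (2012)
\bibitem{KMZ} Klein, P.N., Mathieu, C., Zhou, H.: Correlation clustering and
two-edge-connected augmentation for planar graphs. In: STACS (2015) 554--567
\bibitem{YIF} Yarkony, J., Ihler, A., Fowlkes, C.C.: Fast planar correlation
clustering for image segmentation. In: ECCV (2012). arXiv:1208.0378
\bibitem{YF} Yarkony, J., Fowlkes, C.C.: Planar ultrametric rounding for image
segmentation. arXiv:1507.02407 (2015)
\bibitem{Y15} Yarkony, J.: Next generation multicuts for semi-planar graphs.
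arXiv:1511.01994 (2015)
\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms
and Combinatorial Optimization. Springer (1988)
\bibitem{Kelley} Kelley, J.E.: The cutting-plane method for solving convex
programs. J. SIAM 8 (1960) 703--712
\bibitem{DHHW} Dadush, D., Hojny, C., Huiberts, S., Weltge, S.: A simple method
for convex optimization in the oracle model. arXiv:2011.08557 (2020)
\bibitem{Nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization.
Kluwer (2004)
\bibitem{ZS} Zhang, B.H., Sandholm, T.: Exponential lower bounds on the double
oracle algorithm in zero-sum games. arXiv:2405.06797 (2024)
\bibitem{KM} Klee, V., Minty, G.J.: How good is the simplex algorithm? In:
Inequalities III. Academic Press (1972)
\bibitem{Friedmann} Friedmann, O.: An exponential lower bound for the parity game
strategy improvement algorithm as we know it. In: LICS (2009)
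\end{thebibliography}

\section*{Appendix A: Planarity and treewidth}

Draw the spine from left to right, treating $r_{k+1}$ as a separate vertex for
now. Below the edge $r_jr_{j+1}$ draw the quadrilateral $r_j,a_j,m_j,r_{j+1}$. The
path $a_jb_jc_jd_jr_{j+1}$ divides it into two faces. The edge $r_jb_j$ goes in
one, and the edges $m_jc_j$ and $m_jd_j$ go in the other.

Place $m_0$ to the left of $m_1$. Place $h$ below everything and join it to
$m_0,\dots,m_k$. For $j\ge1$, draw the path $m_{j-1}v_ju_jv'_ju'_jq_jm_j$ across
the angle between $hm_{j-1}$ and $hm_j$. For $j=0$ this path starts at $h$, and we
draw it to the left of $hm_0$. Add the edges from $h$ to $u_j,u'_j,q_j$ beneath
the path. Put $w_j$ in the face bounded by $h,m_{j-1},v_j,u_j$, and put $w'_j$ in
the face bounded by $h,u_j,v'_j,u'_j$. Each of these faces contains all three
neighbors of the new vertex. Now join $r_{k+1}$ to $h$ around the right side and
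contract this edge. Both $r_1$ and $h$ lie on the outer face.

In the delay gadget, $z_0,\dots,z_{2T}$ form a cycle, and each leg is adjacent to
three consecutive vertices of it. Draw $\ell_i$ inside the cycle if $i-T$ is even,
and outside otherwise. Then $z_0$, $z_{2T}$ and $z_T=h$ remain on the outer face of
the gadget. We can therefore attach the gadget at $h$ in the outer face of the
previous drawing and add both gates.

For the treewidth, delete $h$ and $z_0$. List the remaining vertices of the delay
gadget by increasing index, followed by link $0$, $m_0$, link $1$, level $1$,
link $2$, level $2$, and so on. Every remaining edge joins vertices at bounded
distance in this list. So the graph has bounded pathwidth, and hence bounded
treewidth.

\section*{Appendix B: Unit weights}

Let $G$ be the graph of Theorem~\ref{thm:main}. Replace each edge $uv$ of weight
$c>0$ by $c$ paths from $u$ to $v$, each made of two edges of weight $1$. Replace
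each edge $uv$ of weight $-c<0$ by $c$ copies of the following gadget: two new
vertices $x,x'$, an edge $ux$ of weight $-1$, and a triangle on $x,x',v$ with edges
of weight $1$. The resulting graph $G'$ is simple and planar, has bounded
treewidth, and has $O(k^5)$ vertices.

Given $\lambda'$ on $G'$ satisfying the bounds in (\ref{LP}), define $\lambda$ on
$G$ by keeping $\lambda_e=\theta_e$ on positive edges and summing $\lambda'$ over
the copies of each negative edge. This map is onto the set of $\lambda$ satisfying
the bounds, and it preserves the objective.

Call a cut of $G'$ \emph{clean} if it contains no edge of the added triangles and
at most one edge of each added two-edge path. A clean cut $X'$ has
$\lambda'(X')=\lambda(X)$, where $X$ is the cut it induces on $G$. Once the sides
of the original vertices are fixed, the extensions of least weight are exactly the
clean ones. Indeed, cutting a two-edge path twice costs $2$ instead of $0$.
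Cutting a triangle costs $2$ and gains at most $1$ on the adjacent negative edge.
So the minimum cut weights in $G$ and $G'$ agree, and every minimum cut $X'$ is
clean and induces a minimum cut $X$ of $G$.

After $X'$ is deleted, each new vertex is still connected to an end of its gadget.
The two ends are connected through the gadget exactly when the original edge is
not in $X$. Hence the components for $X'$ correspond to those for $X$. The basic
cuts of $X'$ are subsets of $X'$, so they are clean, and they induce exactly the
basic cuts of $X$.

By induction on the rounds, the constraints on $\lambda'$ are precisely the
corresponding constraints on $\lambda$, and optimal solutions map to optimal
solutions. Every run on $G'$ thus induces a run on $G$ with the same number of
rounds, namely $2^k+12k+8$. This proves Corollary~\ref{cor:unit}.

\end{document}
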